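# First-Order Methods with Inexact Oracle for Highly Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Devolder, Glineur and Nesterov proved that a method with rate $1/k^2$ must accumulate the errors of a $(\delta,L)$-oracle as $k\delta$. We show that this law depends on the smoothness of the objective function. For unconstrained convex problems with Lipschitz-continuous gradient and Lipschitz-continuous $p$th derivative, we determine the complexity of deterministic methods using this oracle, up to logarithmic factors.

The optimal accumulation of errors at the rate $1/k^2$ is $k^{4/(3p+1)}\delta$. For analytic objectives, such as the logistic loss, it is at most polylogarithmic. On these functions, a single method combines the speed of the fast gradient method with the tolerance to errors of the classical one. No additional assumption is made on the oracle, and no derivative of order higher than one is requested.

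**Keywords** Smooth convex optimization, inexact oracle, error accumulation, higher-order smoothness, lower complexity bounds.

**Mathematics Subject Classification** 90C25, 90C60, 68Q25

## 1 Introduction

The fast gradient method (FGM) minimizes a convex function with $L$-Lipschitz gradient to accuracy $\epsilon$ in $O(\sqrt{LR^2/\epsilon})$ iterations, where $R$ bounds the distance to a solution [20]. With exact information, additional smoothness cannot improve this estimate, since the worst functions are quadratic [18,19].

Approximate values and gradients are commonly described by the $(\delta,L)$-oracle of Devolder, Glineur and Nesterov [6]. These authors proved that FGM then guarantees $O(LR^2/k^2+k\delta)$, and that no method with rate $1/k^2$ can have a smaller power of $k$ in the second term. Acceleration thus requires $\delta\approx\epsilon^{3/2}$, whereas the gradient method accepts $\delta\approx\epsilon$. This is generally regarded as the price of acceleration (see e.g. [12,22]).

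Their lower bound treats the subgradients of a non-smooth function as inexact gradients. Since such a function is close to its Moreau envelope, the argument also covers functions with Lipschitz gradient. It does not cover smoother classes. We ask whether accumulation remains unavoidable when the objective is very smooth and the oracle is as bad as its definition permits.

The answer is summarized in the following table. Logarithmic factors are omitted, all classes have a Lipschitz gradient, and every exponent is optimal.

| Class | Error at rate $1/k^2$ | $\delta$ needed for $\epsilon^{-1/2}$ calls | Calls when $\delta\approx\epsilon$ |
|---|---|---|---|
| Lipschitz gradient [6] | $k\delta$ | $\epsilon^{3/2}$ | $\epsilon^{-1}$ |
| Lipschitz Hessian | $k^{4/7}\delta$ | $\epsilon^{9/7}$ | $\epsilon^{-5/6}$ |
| Lipschitz $p$th derivative | $k^{4/(3p+1)}\delta$ | $\epsilon^{1+2/(3p+1)}$ | $\epsilon^{-1/2-1/(p+1)}$ |
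| Analytic | $\delta$ | $\epsilon$ | $\epsilon^{-1/2}$ |

The quantity $\epsilon^{-2/(3p+1)}$ is the number of iterations of an optimal method of order $p$ [1,11,16]. Hence errors must accumulate once per iteration of that method, although only first-order information is used.

Section 2 defines the problem classes and states the complexity bounds. In Section 3 we construct gradient estimates whose errors dissipate energy. In Section 4 we show that FGM does not accumulate such errors on a region where the objective is close to a polynomial. Section 5 assembles these local solutions into a global method. Section 6 compares our approach with earlier work. Finally, in Section 7 we prove the matching lower bound and derive the optimal rates of accumulation.

## 2 Inexact oracle for highly smooth functions

### 2.1 Definitions and main result

We consider the problem $f^*=\min_{x\in\mathbb R^n}f(x)$. The norm $\|\cdot\|$ is Euclidean, and derivatives are measured in the induced operator norm.

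**Definition 1** ([6]) A $(\delta,L)$-*oracle* for $f$ returns, at any $y\in\mathbb R^n$, an affine function $\ell_y$ such that
$$0\le f(x)-\ell_y(x)\le \tfrac L2\|x-y\|^2+\delta\quad\text{for all }x\in\mathbb R^n.\tag{1}$$

Let $p\ge2$ be an integer and $L,L_p,R>0$. Denote by $\mathcal F_p$ the class of convex functions with $L$-Lipschitz gradient, $L_p$-Lipschitz $p$th derivative, and a minimizer $x^*$ with $\|x^*\|\le R$. Let $N_p(\epsilon,\delta)$ be the least number of oracle calls with which, in every dimension, a deterministic method guarantees $f(x)-f^*\le\epsilon$ for every $f\in\mathcal F_p$ and every $(\delta,L)$-oracle. The method knows all the parameters. Put
$$r=\max\Big\{\Big(\frac{p!\,\delta}{L_p}\Big)^{\frac1{p+1}},\sqrt{\frac\delta L}\Big\},\quad N_0=\sqrt{\frac{LR^2}{\epsilon}},\quad X=\Big(\frac\delta\epsilon\Big)^{3/2}\frac Rr,\quad \Lambda=\ln\frac{LR^2}{\delta}.$$

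**Theorem 1** *There are absolute constants $C_0,C_1>0$ with the following property. If $\epsilon\le LR^2/24$, $0<\delta\le\epsilon$ and $(p\Lambda)^{C_1}\delta\le\epsilon$, then*
$$C_0\,N_0\,(1+X/\Lambda^2)\ \le\ N_p(\epsilon,\delta)\ \le\ (p\Lambda)^{C_1}N_0\,(1+X).\tag{2}$$
*The last condition on $\delta$ is not needed for the lower bound.*

The upper bound is proved in Section 5.2 and the lower bound in Section 7.1. Until Section 7.2, $O(\cdot)$ hides only absolute constants.

We use two classical facts. First, a nonnegative function $\psi$ with $H$-Lipschitz gradient satisfies
$$\|\nabla\psi(y)\|^2\le2H\psi(y),\qquad \psi(x)\le2\psi(y)+H\|x-y\|^2.\tag{3}$$
Second, by Markov's inequality [3], a polynomial $P$ of degree at most $p$ satisfies $\max|P'|\le(2p^2/l)\max|P|$ on any interval of length $l$.

### 2.2 Examples

*a. Analytic functions.* Suppose that
$$\|D^kf(x)\|\le k!\,B/s^k\quad\text{for all }x\text{ and all }k\ge3.\tag{4}$$
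Take $p=\max\{2,\lceil\log_2(B/\delta)\rceil\}$ and $L_p=(p+1)!B/s^{p+1}$. Then
$$r\ge s\Big[\frac{\delta}{(p+1)B}\Big]^{1/(p+1)}\ge\frac s4,$$
so that $X\le4R/s$ for all $\delta\le\epsilon$.

*b. Logarithms of sums of exponentials.* Let $f=\ln\sum_i\exp\psi_i$. Assume that, for all $x$ and all unit $h$, the functions $t\mapsto\psi_i(x+th)-\psi_i(x)$ extend holomorphically to the disc $|t|\le s$, with modulus at most $2/5$.

The ratio $\sum_ie^{\psi_i(x+th)}/\sum_ie^{\psi_i(x)}$ then stays within $e^{2/5}-1<1/2$ of $1$, so its logarithm has modulus less than $1$. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. Therefore Cauchy's estimates give (4) with $B=1$, for all $k\ge1$.

In particular, this applies to affine $\psi_i$ with slopes of norm at most $G$, with $s=2/(5G)$. By averaging, it also applies to the logistic loss with data of norm at most $G$.

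## 3 Gradient estimates with dissipative errors

In this section and the next, we work with an auxiliary function
$$\Phi(v)=f(v)+\tfrac\lambda2\|v-\bar x\|^2+\langle c,v\rangle,\qquad 0<\lambda\le L,$$
where $f\in\mathcal F_p$ and $\lambda,\bar x,c$ are known. It is $\lambda$-strongly convex, with $2L$-Lipschitz gradient and $L_p$-Lipschitz $p$th derivative. Let $v^*$ be its minimizer. We call $\Phi(v)-\Phi(v^*)$ the residual of $v$, and write
$$D(v,h)=\Phi(v+h)-\Phi(v)-\langle\nabla\Phi(v),h\rangle.$$
Adding the known terms to an answer of the oracle gives a value $\hat\Phi(v)\in[\Phi(v)-\delta,\Phi(v)]$ and a vector $\hat G(v)$. By (1),
$$\langle\hat G(v)-\nabla\Phi(v),h\rangle\le\delta+D(v,h)\quad\text{for all }h.\tag{5}$$

Fix an integer $J\ge\Lambda$, and define
$$r_0=\min\{R,(p!\,\delta/L_p)^{1/(p+1)}\},\qquad\tau=\sqrt{\lambda/(8L)},$$
$$\kappa=\frac1{8p^2},\qquad\Gamma=16p^4,\qquad\beta=\frac1{10^4\Gamma^2},\qquad\gamma=\frac{\beta}{100J\Gamma^2},\qquad K=(10^9J\Gamma^7)^2.$$
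Note that $1/\kappa\le\Gamma/8$ and $\tau<1/2$.

**Definition 2** A level $\Delta$ is *admissible* if $K\delta\le\Delta\le\lambda r_0^2/32$.

If an admissible level exists, then $\tau^2\ge\delta/(LR^2)\ge4^{-J}$.

For the rest of this section we fix an admissible level and normalize it to $\Delta=1$, by dividing the functions and $L,L_p,\lambda,\delta$ by $\Delta$. Our procedures use only differences of values, so we may also assume $\Phi(v^*)=0$.

### 3.1 Properties of level sets

Let $W=\{v:\Phi(v)\le1\}$ and $W^+=W+\kappa(W-W)$. By strong convexity, $W$ has diameter at most $\sqrt{8/\lambda}\le r_0/2$.

Denote by $\|\cdot\|_W$ the norm with unit ball $W-W$, and by $\|\cdot\|_W^*$ its dual. These norms serve only in the analysis. Since $W$ contains a ball of radius $L^{-1/2}$,
$$\|h\|_W^2\le\tfrac L4\|h\|^2,\qquad\|g\|^2\le\tfrac L4(\|g\|_W^*)^2.\tag{6}$$

**Lemma 1** *Let $v\in W^+$.*

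*(a) We have $\|\nabla\Phi(v)\|_W^*\le\Gamma$, and $D(v,h)\le\Gamma^2\|h\|_W^2$ whenever $\|h\|_W\le\kappa$.*

*(b) If $0<\sigma\le1$ and $\langle\xi,h\rangle\le\sigma+D(v,h)$ for all $h$, then $\|\xi\|_W^*\le2\Gamma\sqrt\sigma$.*

*Proof* We first show that $\Phi\le5$ on $W+2\kappa(W-W)$. For $u,a,b\in W$,
$$u+2\kappa(b-a)=a+(1+2\kappa)(w-a),\qquad w=\frac{u+2\kappa b}{1+2\kappa}\in W.$$
Let $P$ be the Taylor polynomial of degree $p$ at $0$ of $t\mapsto\Phi(a+t(w-a))$. On $[0,2]$, its error is at most $L_pr_0^{p+1}/(p+1)!\le\delta\le1$. Hence $|P|\le2$ on $[0,1]$. If $\bar P$ is the maximum of $|P|$ on $[0,1+2\kappa]$, Markov's inequality gives $\bar P\le2+4\kappa p^2\bar P$. Thus $\bar P\le4$, and the claim follows.

Now let $\|h\|_W=\kappa$. Then $0\le\Phi(v+th)\le5$ for $|t|\le1$. By convexity, $\langle\nabla\Phi(v),h\rangle\le5\le\Gamma\kappa$. The Taylor polynomial of $t\mapsto\Phi(v+th)$ is bounded by $6$ on $[-1,1]$, so its second derivative is bounded there by $6p^4$. Therefore
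$$D(v,th)\le3p^4t^2+\delta|t|^{p+1}\le4p^4t^2=\Gamma^2\|th\|_W^2,\qquad |t|\le 1.$$
This proves (a). For (b), apply (a) to all $h$ with $\|h\|_W=\sqrt\sigma/\Gamma$. □

In view of (5) and $K\delta\le1$, we obtain for all $v\in W^+$
$$\|\hat G(v)-\nabla\Phi(v)\|_W^*\le\eta\overset{\rm def}{=}2\Gamma\sqrt\delta\le\frac{\gamma}{64\Gamma^2}.\tag{7}$$

### 3.2 Differences of gradients

The difference of two gradients can be estimated with an error proportional to the distance between the points. For this, we call the oracle on a longer segment and interpolate.

**Lemma 2** *Given $a,b\in W$ and $s>0$ with $\|b-a\|_W\le s$, we can compute in $p$ calls a vector $d$ such that*
$$\|d-(\nabla\Phi(b)-\nabla\Phi(a))\|_W^*\le\Gamma^2\eta s.$$

*Proof* Let $t_*=\min\{1,s/\kappa\}$ and $h=(b-a)/t_*$. Then $h\in W-W$, and $a+th\in W^+$ for $t\in[0,1]$.

Choose nodes $t_1,\dots,t_p\in[0,1]$ maximizing the modulus of the Vandermonde determinant. Their Lagrange polynomials are then bounded by $1$ on $[0,1]$. Let $I$ be the vector polynomial of degree less than $p$ with $I(t_i)=\hat G(a+t_ih)$, and put $d=I(t_*)-I(0)$.

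Fix $u\in W-W$. The function $t\mapsto\langle\nabla\Phi(a+th),u\rangle$ differs from its Taylor polynomial $P$ of degree $p-1$ at $0$ by at most $L_p\|h\|^p\|u\|t^p/p!\le\delta t^p$. By (7), the polynomial $\langle I,u\rangle-P$ is bounded by $\eta+\delta\le2\eta$ at the nodes, hence by $2p\eta$ on $[0,1]$. Its derivative is thus bounded by $4p^3\eta$. The error of $\langle d,u\rangle$ is therefore at most
$$(4p^3\eta+\delta)t_*\le40p^5\eta s\le\Gamma^2\eta s.\qquad\square$$

### 3.3 Tracking the gradient along a trajectory

Suppose that we know a point $o$ with $\Phi(o)\le1/16$. We receive points $x_0=o,x_1,x_2,\dots$ of $W$ one by one. Each may depend on our previous answers.

We maintain anchors $w_0=o,w_1,\dots,w_{J+1}$, and write
$$\pi_j(v)=o+2^j(v-w_j),\qquad T_j(v)=\gamma4^{-j}\big[\Phi(\pi_j(v))-\Phi(o)\big]\quad(1\le j\le J).$$
We also let $\pi_0$ be the identity and $T_0=T_{J+1}=0$.

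The function $T_j$ is a small copy of $\Phi$, which acts as a spring attached at $w_j$. When it is stretched too far, we move its anchor to the current point. This changes the errors of our estimates, but the energy released by the spring pays for the change.

**Initialization:** Compute and store $\hat\Phi(o)$ and $\hat G(o)$. Put $\gamma_0=1$ and $\gamma_j=\gamma$ for $j\ge1$.

**Iteration** ($k\ge0$):

1. If $k=0$, let $m=1$. Otherwise, let $m$ be the first $j\in\{1,\dots,J\}$ with $\hat\Phi(\pi_j(x_k))>\hat\Phi(o)+\frac12$, or $m=J+1$ if there is none.
2. Set $w_i=x_k$ for $m\le i\le J+1$.
3. For these $i$ and all $0\le j<i$, compute $d_{j,i}$ by Lemma 2 with $a=\pi_j(w_{i-1})$, $b=\pi_j(w_i)$ and $s=2^{j-i+1}$. Keep the other vectors $d_{j,i}$.
4. Return $G_k=\sum_{j=0}^J\gamma_j2^{-j}\big[\hat G(o)+\sum_{i=j+1}^{J+1}d_{j,i}\big]$.

**Theorem 2** *Each iteration uses $O(pJ^2)$ calls. There exist affine functions $E_k$ such that*
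$$G_k=\nabla\Phi(x_k)+\nabla E_k,\qquad|E_k|\le\beta\ \text{ on }W,\tag{8}$$
$$E_{k+1}(v)\le E_k(v)+\beta\big(\|v-x_k\|_W^2+\|v-x_{k+1}\|_W^2+\tau\big)\quad\text{for all }v\in\mathbb R^n.\tag{9}$$

*Proof* After Step 2, we have $\pi_j(w_i)\in W$ for $0\le j\le J$ and $j\le i\le J+1$. Indeed, nothing has changed for $i<m$. For $i\ge m$, the point $\pi_j(w_i)$ equals $x_k$ if $j=0$ and equals $o$ if $j\ge m$. If $1\le j<m$, it passed the test of Step 1, so its value is at most $\frac1{16}+\frac12+\delta\le1$.

It follows that $\|w_i-w_{i-1}\|_W\le2^{1-i}$, which justifies Step 3, and that $\|x_k-w_j\|_W\le2^{-j}$.

Since $\pi_j(w_j)=o$ and $w_{J+1}=x_k$, the $j$th bracket in Step 4 estimates a telescoping sum equal to $\nabla\Phi(\pi_j(x_k))$. Hence
$$G_k=\nabla\Phi(x_k)+\sum_{j=0}^{J+1}\big(\nabla T_j(x_k)+\xi_j\big).$$
Here $\xi_0$ collects the weighted errors of $\hat G(o)$, and $\xi_i$ those of the vectors $d_{j,i}$ with $j<i$. The vector $\xi_i$ changes only when $w_i$ is reset. By Lemma 2 and (7),
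$$\|\xi_i\|_W^*\le(1+\gamma J)\,\Gamma^2\eta\,2^{1-i}\le\gamma2^{-i}/16,\qquad 0\le i\le J+1.$$

Define $E_k=\sum_{j=0}^{J+1}E^j$, where
$$E^j(v)=T_j(x_k)+\langle\nabla T_j(x_k),v-x_k\rangle+\langle\xi_j,v-w_j\rangle.$$
Since $\pi_j(x_k)\in W$ for $j\le J$ and $\Phi(o)\le1/16$, Lemma 1 gives
$$-\tfrac18\gamma4^{-j}\le E^j(x_k)\le2\gamma4^{-j},\qquad\|\nabla E^j\|_W^*\le2\gamma\Gamma2^{-j}.\tag{10}$$
Thus $|E_k|\le(\frac83+4\Gamma)\gamma\le\beta$ on $W$, and (8) is proved.

To prove (9), write $x=x_k$, $x'=x_{k+1}$ and $t=\|v-x\|_W+\|v-x'\|_W$. Let $m$ and $\bar E^j$ refer to iteration $k+1$, and let $E^j,T_j,\pi_j$ refer to iteration $k$. We have $\bar E^0=E^0$, and by (10),
$$\bar E^j(v)-E^j(v)\le\bar E^j(x')-E^j(x)+2\gamma\Gamma2^{-j}t.\tag{11}$$

*Anchors that stay in place.* Let $1\le j<m$, so that $T_j$ and $\xi_j$ are unchanged. If $t\le\kappa2^{-j}$, convexity of $T_j$ and Lemma 1 give
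$$\bar E^j(v)-E^j(v)\le T_j(v)-T_j(x)-\langle\nabla T_j(x),v-x\rangle\le\gamma\Gamma^2t^2.$$
Otherwise $2^{-j}\le\Gamma t/8$, and the same bound follows from (10) and (11).

*Anchors that are reset.* For $j\ge m$ we have $\bar E^j(x')=0$. With $s=2^{-m}$, inequalities (10) and (11) yield
$$S\overset{\rm def}{=}\sum_{j\ge m}\big(\bar E^j(v)-E^j(v)\big)\le-E^m(x)+\tfrac1{24}\gamma s^2+4\gamma\Gamma st\le\gamma\big(\tfrac16s^2+4\Gamma st\big).$$
If $t>\kappa s$, this gives $S\le\gamma\Gamma^2t^2$. If $m=J+1$, it gives $S\le\gamma(\frac76s^2+4\Gamma^2t^2)\le\gamma(\tau+4\Gamma^2t^2)$.

In the remaining case, $m\le J$ and $t\le\kappa s$. The point $\pi_m(x')$ then lies in $W^+$. It failed the test, so $\Phi(\pi_m(x'))\ge\Phi(o)+\frac14$. By Lemma 1(a), $\Phi(\pi_m(x))\ge\Phi(o)+\frac14-\Gamma t/s$. Hence $E^m(x)\ge\frac3{16}\gamma s^2-\gamma\Gamma st$, and
$$S\le\gamma\big(-\tfrac7{48}s^2+5\Gamma st\big)\le43\gamma\Gamma^2t^2.$$

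In all cases, $E_{k+1}(v)-E_k(v)\le\gamma\big((J+43)\Gamma^2t^2+\tau\big)$. Since $2(J+43)\gamma\Gamma^2\le\beta$, we obtain (9). □

## 4 Fast gradient method without error accumulation

### 4.1 Convergence analysis

We keep the normalization and the point $o$ of Section 3. We will apply (9) at the point obtained by a gradient step from $x_k$. The decrease in that step compensates the first quadratic term in (9). To compensate the second, we add a friction force.

Given $h\ne0$ with $\|h\|_W\le1$, find $s>0$ such that the point $b=o+h/s$ satisfies
$$\tfrac13\le\hat\Phi(b)-\hat\Phi(o)\le\tfrac12.$$
This is done by bisection on the segment of length $\sqrt{8/\lambda}$ issued from $o$ in the direction $h$. At its far end, $\Phi>3$. Until the search succeeds, the values of $\Phi$ at the two current endpoints differ by at least $\frac16-\delta$. The initial length times the Lipschitz constant of $\Phi$ on the segment is $O(L/\lambda)$. Hence $O(J)$ calls suffice.

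Define the friction $u(h)=10\beta s\,\hat G(b)$. We have $b\in W$ and
$$\langle\nabla\Phi(b),b-o\rangle\ge\Phi(b)-\Phi(o)\ge\tfrac14.$$
By Lemma 1 and (7), $\frac1{4\Gamma}\le\|b-o\|_W\le1$ and $\langle\hat G(b),b-o\rangle\ge\frac15$. Therefore
$$\|h\|_W\le s\le4\Gamma,\qquad\langle u(h),h\rangle\ge2\beta s^2,\qquad\|u(h)\|_W^*\le20\beta\Gamma s.\tag{12}$$
For $h=0$ we take $s=0$ and $u(h)=0$. Consider the following method.

**Initialization:** $y_0=z_0=o$ and $\bar k=\lceil8/\tau\rceil$.

**Iteration** ($0\le k<\bar k$):

1. Set $x_k=(1-\tau)y_k+\tau z_k$.
2. Compute $G_k$ as in Section 3.3, $u_k=u(x_k-y_k)$, and $g_k=G_k+u_k$.
3. Set $y_{k+1}=x_k-\frac1{8L}g_k$ and $z_{k+1}=z_k-\frac1{8L\tau}g_k$.

**Output:** the average of $y_0,\dots,y_{\bar k-1}$.

**Theorem 3** *Let $\Delta$ be admissible. From a point with residual at most $\Delta/16$, this method computes a point with residual at most $\Delta/32$ in $O(pJ^2\sqrt{L/\lambda})$ calls.*

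*Proof* We have $\Delta=1$. Put $E_{-1}=E_0$, $x_{-1}=o$, and
$$e_k=\Phi(y_k)+E_{k-1}(y_k)+\beta\|y_k-x_{k-1}\|_W^2,\qquad q_k=\tfrac\lambda2\|z_k-v^*\|^2.$$

Assume that $x_i,y_i\in W$ for $i\le k$. Let $s$ be the number in (12) for $h=x_k-y_k$. By convexity and (8),
$$\ell(v)\overset{\rm def}{=}\Phi(x_k)+E_k(x_k)+\langle g_k,v-x_k\rangle\le\Phi(v)+E_k(v)+\langle u_k,v-x_k\rangle.$$
Using (8), (9) and (12), we get
$$\ell(y_k)\le e_k+\beta\tau-\beta s^2,\qquad\ell(v^*)\le\beta+80\beta\Gamma^2.$$
Let $w=y_{k+1}-x_k$. By (6) and (12), $\|u_k\|^2\le100L\beta^2\Gamma^2s^2\le4L\beta s^2$. Hence
$$\begin{aligned}e_{k+1}&\le\ell(x_k)+\langle g_k-u_k,w\rangle+2L\|w\|^2\\&\le\ell(x_k)+\langle g_k,w\rangle+4L\|w\|^2+\frac{\|u_k\|^2}{8L}\ \le\ \ell(x_k)-\frac{\|g_k\|^2}{16L}+\frac{\beta s^2}2.\end{aligned}$$
Moreover, $\ell(x_k)=(1-\tau)\ell(y_k)+\tau\ell(z_k)$. Since $\lambda=8L\tau^2$,
$$\tau\ell(z_k)=\tau\ell(v^*)+q_k-q_{k+1}+\frac{\|g_k\|^2}{16L}.$$
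Combining these relations, with $\tau\le\frac12$ and $2\beta+80\beta\Gamma^2\le\frac1{100}$, we obtain
$$e_{k+1}+q_{k+1}\le(1-\tau)e_k+q_k+\tau/100.\tag{13}$$

We now prove by induction, for $k\le\bar k$, that $x_k,y_k\in W$ and
$$\Phi(y_k)+q_k+\tau\sum_{i<k}\Phi(y_i)\le\tfrac14.\tag{14}$$
This holds for $k=0$, and $e_0+q_0\le\frac18+\beta$. Suppose that it holds for the indices $i<k$. Summing (13), and using $e_i\ge\Phi(y_i)-\beta$ and $\tau k\le9$, we find
$$e_k+q_k+\tau\sum_{i<k}\Phi(y_i)\le\tfrac18+\tfrac9{100}+10\beta\le\tfrac14-\beta.$$
The convex function $\Phi+E_{k-1}$ is at most $\beta$ at $v^*$ and at least $1-\beta$ on the boundary of $W$. It is therefore at least $1-\beta$ outside $W$. Hence $y_k\in W$, and (14) follows from (8).

Further, strong convexity gives
$$\|x_k-y_k\|^2=\tau^2\|z_k-y_k\|^2\le\frac{q_k+\Phi(y_k)}{2L}.$$
By (3), $\Phi(x_k)\le3\Phi(y_k)+q_k\le\frac34$, so $x_k\in W$. This completes the induction.

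Finally, (14) with $k=\bar k$ bounds the residual of the output by $1/(4\tau\bar k)\le1/32$. □

We now return to the original scale. Apply Theorem 3 with the levels $\Delta,\Delta/2,\dots$ as long as they are admissible. There are $O(J)$ of them, since $\Delta\le LR^2$.

**Corollary 1** *Let $\Delta$ be admissible. From a point with residual at most $\Delta/16$, we can reach a residual at most $K\delta$ in $O(pJ^3\sqrt{L/\lambda})$ calls.*

### 4.2 Computing a certificate

The vectors $G_k$ describe $f$ only near $W$. A global method needs an affine function that lies below $f$ everywhere. We construct one as a convex combination of oracle answers, chosen so that their errors cancel. Put
$$\bar\delta=(32\Gamma)^2K\delta.$$

**Theorem 4** *Let $\Phi=f+\frac\lambda2\|\cdot-\bar x\|^2$, and let $16\bar\delta$ be admissible. Suppose that a point $o$ with residual at most $K\delta$ is given. In $O(pJ^4\sqrt{L/\lambda})$ calls, we can compute a point $u$ with residual at most $\bar\delta$ and an affine function $\ell\le f$, with slope $g$, such that*
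$$f(u)\le\ell(u)+\bar\delta/2,\qquad\|g+\lambda(u-\bar x)\|^2\le\lambda\bar\delta.\tag{15}$$

*Proof* The level $\bar\delta$ is admissible. Normalize it to $1$ and define $W$ as before. Then $K\delta=(32\Gamma)^{-2}$.

Let $\|c\|_W^*\le\frac14$ and $\Phi_c(v)=\Phi(v)+\langle c,v-v^*\rangle$. This function vanishes at $v^*$ and is at least $-\frac14$ on $W$. It is at least $\frac34$ on the boundary of $W$, and hence outside $W$. The residual of $o$ for $\Phi_c$ is thus at most $1$.

Corollary 1, applied to $\Phi_c$ with level $16$, gives a point $v$ with residual at most $K\delta$. Necessarily $v\in W$, and $\langle-\nabla\Phi_c(v),h\rangle\le K\delta+D(v,h)$ for all $h$. By Lemma 1(b) and (7),
$$\|\hat G(v)+c\|_W^*\le\tfrac1{16}+\eta\le\tfrac18.$$

Start from $c_0=0$. For $i=0,\dots,J-1$, let $v_i$ be the point obtained in this way for $c=c_i$. Call the oracle at $v_i$, and set
$$c_{i+1}=2\big(c_i+\hat G(v_i)\big).$$
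By induction, $\|c_i\|_W^*\le\frac14$ and $\|\hat G(v_i)\|_W^*\le\frac38$.

The weights $\omega_i=2^{-i-1}/(1-2^{-J})$ sum to $1$. Define $u=\sum_i\omega_iv_i\in W$ and $\ell=\sum_i\omega_i\ell_{v_i}\le f$. The following sum telescopes:
$$g+\lambda(u-\bar x)=\sum_i\omega_i\hat G(v_i)=\frac{2^{-J-1}}{1-2^{-J}}\,c_J.$$
By (6), its squared norm is at most $4^{-J}L\le\lambda$. Finally,
$$\begin{aligned}\ell(u)&\ge\sum_i\omega_i\big[f(v_i)-\delta+\langle\hat G(v_i)-\lambda(v_i-\bar x),u-v_i\rangle\big]\\&\ge f(u)-\delta-\tfrac38+\lambda\sum_i\omega_i\|v_i-u\|^2\ \ge\ f(u)-\tfrac12.\qquad\square\end{aligned}$$

## 5 Minimization on the whole space

### 5.1 Steps of fixed radius

Let $\rho=\max\{r_0/250,\sqrt{\delta/L}\}$. We show how to find a point that is certified to be almost as good as every point of a given ball of radius $\rho$.

**Theorem 5** *For any $x$, we can compute in $O(pJ^4\rho\sqrt{L/\delta})$ calls a point $u$ and an affine function $\ell\le f$, with slope $g$, such that*
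$$f(u)\le\ell(x)-\rho\|g\|+2\bar\delta.\tag{16}$$

*Proof* First try $\ell=\ell_x$ and $u=x-g/L$. By (1), $f(u)\le\ell(x)-\|g\|^2/(2L)+\delta$. This implies (16) if $\|g\|\ge2L\rho$ or $L\rho^2\le\bar\delta$.

Assume that neither condition holds. Then $\rho=r_0/250$. Applying (3) to $f-\ell_x$, we get $\|\nabla f(x)\|\le2L\rho+\sqrt{2L\delta}\le4L\rho$.

Let $\lambda_0=\bar\delta/\rho^2$. For $\lambda\in[\lambda_0,L]$, denote by $v_\lambda$ the minimizer of $\Phi_\lambda=f+\frac\lambda2\|\cdot-x\|^2$. The levels $1600\lambda\rho^2$ and $16\bar\delta$ are admissible for $\Phi_\lambda$. Every point with residual at most $\bar\delta$ is within $\frac32\rho$ of $v_\lambda$.

We decrease $\lambda$ while maintaining a point with residual at most $100\lambda\rho^2$. For $\lambda=L$, the point $x$ qualifies. At each stage, Corollary 1 gives a point $v$ with residual at most $K\delta$. We stop if $\lambda=\lambda_0$ or $\|v-x\|\ge6\rho$. Otherwise, we pass to $\lambda'=\max\{\lambda/2,\lambda_0\}$.

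Let us check that $v$ qualifies for $\lambda'$. Put $a=\|v_\lambda-x\|$ and $b=\|v_{\lambda'}-x\|$. Since $K\delta\le\bar\delta/2$, we have $\|v-v_\lambda\|\le\rho$, so $a\le7\rho$. Monotonicity of $\nabla f$ gives $(\lambda a-\lambda'b)(a-b)\le0$, whence $b\le\lambda a/\lambda'\le14\rho$. Therefore
$$\Phi_{\lambda'}(v)\le\Phi_\lambda(v)\le\Phi_\lambda(v_{\lambda'})+K\delta\le\Phi_{\lambda'}(v_{\lambda'})+99\lambda'\rho^2.$$

After stopping, apply Theorem 4, and put $\zeta=g+\lambda(u-x)$. By (15),
$$\ell(x)=\ell(u)+\frac{\langle g,g-\zeta\rangle}\lambda\ge f(u)+\frac{\|g\|^2}{2\lambda}-\bar\delta.$$
If $\lambda=\lambda_0$, then $\|g\|^2/(2\lambda)\ge\rho\|g\|-\bar\delta/2$. Otherwise $\|u-x\|\ge3\rho$ and $\|\zeta\|\le\lambda\rho$, so that $\|g\|\ge2\lambda\rho$. In both cases (16) holds.

The costs of the stages are bounded by a geometric series. The total is $O(pJ^4\sqrt{L/\lambda_0})$. □

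### 5.2 The outer method

Assume that $\theta\overset{\rm def}{=}4\bar\delta/\epsilon\le1$.

**Initialization:** $y_0=z_0=0$ and $A_0=1/L$.

**Iteration** ($k\ge0$):

1. Compute $u_k,\ell_k,g_k$ by Theorem 5 at $x_k=(1-\theta)y_k+\theta z_k$.
2. Set $\alpha_k=\min\{\theta A_k,\ \rho/(\theta\|g_k\|)\}$, with $\rho/0=\infty$, and $A_{k+1}=A_k+\alpha_k$.
3. Set $z_{k+1}=z_k-\alpha_kg_k$ and $y_{k+1}=y_k+\frac{\alpha_k}{\theta A_{k+1}}(u_k-y_k)$.

**Theorem 6** *We have $f(y_k)-f^*\le\epsilon$ for all $k\ge2\theta^2R^2/\rho^2+2\Lambda/\theta$.*

*Proof* Since $\alpha_k\le\theta A_{k+1}$, we may use convexity of $f$. Together with (16) and $\ell_k\le f$, it gives
$$\begin{aligned}A_{k+1}f(y_{k+1})&\le\big(A_{k+1}-\tfrac{\alpha_k}\theta\big)f(y_k)+\tfrac{\alpha_k}\theta\big[(1-\theta)\ell_k(y_k)+\theta\ell_k(z_k)-\rho\|g_k\|+2\bar\delta\big]\\&\le A_kf(y_k)+\alpha_k\big[f^*+\tfrac\epsilon2+\langle g_k,z_k-x^*\rangle\big]-\tfrac\rho\theta\alpha_k\|g_k\|.\end{aligned}$$
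Define $P_k=A_k(f(y_k)-f^*-\frac\epsilon2)+\frac12\|z_k-x^*\|^2$ and $t_k=\alpha_k\|g_k\|\le\rho/\theta$. Then $P_0\le R^2$ and
$$P_{k+1}\le P_k+\tfrac12t_k^2-\tfrac\rho\theta t_k\le P_k.$$
At each iteration, either $P_k$ decreases by at least $\rho^2/(2\theta^2)$, or $A_k$ is multiplied by $1+\theta$. After $2\theta^2R^2/\rho^2$ iterations of the first kind, $P_k\le0$. After $2\Lambda/\theta$ iterations of the second kind, $A_k\ge R^2/\delta\ge2R^2/\epsilon$. In both cases $P_k/A_k\le\epsilon/2$, which proves the claim. □

*Proof of the upper bound in Theorem 1* Take $J=\lceil\Lambda\rceil$. Then $\bar\delta/\delta=(p\Lambda)^{O(1)}$, so $\theta\le1$ if $C_1$ is large enough. By Theorems 5 and 6, the number of calls is at most
$$(pJ)^{O(1)}\rho\sqrt{\frac L\delta}\Big[\Big(\frac{\delta R}{\epsilon\rho}\Big)^2+\frac\epsilon\delta\Big]=(pJ)^{O(1)}N_0\Big(Y+\frac1Y\Big),\qquad Y=\Big(\frac\delta\epsilon\Big)^{3/2}\frac R\rho.$$
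Since $\rho\ge\min\{R,r\}/250$, we have $Y\le250(1+X)$. This settles the case $Y\ge1$.

Suppose that $Y<1$. An oracle remains valid when $\delta$ is increased. Keeping $J$ fixed, increase $\delta$ continuously until $Y=1$ or $\theta=1$. In the latter case, $\rho\le R$ gives $1\ge Y\ge(\delta/\epsilon)^{3/2}=(pJ)^{-O(1)}$. In both cases, the number of calls is $(pJ)^{O(1)}N_0$. □

## 6 Comparison with other approaches

*a. Methods using the same oracle.* The closest results are those of [6] and the intermediate gradient methods of [7,10]. The latter guarantee $O(LR^2/k^a+k^{a-1}\delta)$ for $1\le a\le2$, which corresponds to $N_0+LR^2\delta/\epsilon^2$ calls. The adaptive fast methods of [22] also have the term $k\delta$.

This number of calls equals $N_0(1+X)$ when $r=\sqrt{\delta/L}$. Up to logarithms, Theorem 1 divides its second term by $r\sqrt{L/\delta}$, which grows as a power of $1/\delta$ for every $p\ge2$. There is no conflict with Theorem 6 of [6], which assumes a guarantee for every function admitting a $(\delta,L)$-oracle.

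*b. Other models of inexactness.* Accumulation can be avoided by requiring more from the oracle, for instance a gradient error of order $\epsilon/R$ [2,5]. Under (1), this error can be of order $\sqrt{L\delta}$ even for a quadratic function, so these results would need $\delta\approx\epsilon^2$. The oracles of degree $q$ in [17] also modify (1). The analysis of [23] concerns exact subgradients of functions with weaker smoothness. Inexact tensor methods such as [9] use higher-order smoothness, but they also use higher derivatives. Here the oracle is that of [6], and only the objective is restricted.

*c. Origin of the tools.* The reduction to balls in Section 5 follows Monteiro–Svaiter acceleration [16] and ball acceleration [4]. The damped update of $y_k$ is that of [7]. Differences of gradients replace higher derivatives in [21]. The springs of Section 3.3 are modelled on the elastic–plastic elements of the theory of hysteresis [14]. The recursion in Theorem 4 is a form of iterative refinement.

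The lower bound below combines the resisting oracle and the maximum function of [19], the quadratic chain of [20], and smoothing of a maximum to all orders as in [13]. Quadratic chains were inserted between the links of another chain in [15], for min-max problems.

*d. Limitations.* Our method calls the oracle at extrapolated points, and we do not treat constraints. For fixed $p$, it only requires $\epsilon/\delta$ to exceed a multiple of $\Lambda^2$. However, the constants are very large, and we make no claim of practical efficiency.

## 7 Lower bounds and error accumulation

### 7.1 A worst-case function

We take a smoothed maximum of $T$ pieces, which a method must discover one after another. The oracle hides the useful direction of each piece along a quadratic chain of length $m$. The two difficulties then multiply.

*Proof of the lower bound in Theorem 1* Convex quadratics with an exact oracle already require $\Omega(N_0)$ calls from any deterministic method in high dimension [18,19]. It remains to obtain the term $N_0X/\Lambda^2$. In this proof we set
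$$\rho=16r,\qquad\sigma=\frac\delta{16\Lambda},\qquad M=\frac\sigma\rho,\qquad T=\Big\lfloor\Big(\frac{MR}{4\epsilon}\Big)^2\Big\rfloor,\qquad m=2\big\lfloor8r\sqrt{L/\delta}\big\rfloor.$$
If $T=0$, then $X\le1024\Lambda$ and there is nothing more to prove. Let $T\ge1$ and $\mu=M/(R\sqrt T)$. Using $\delta\le\epsilon$ and $r^2\ge\delta/L$, we find
$$\ln T\le\Lambda,\qquad\mu\le6\epsilon/R^2\le L/4,\qquad Tm=\Omega(N_0X/\Lambda^2).$$
We will show that $Tm/2$ calls are not enough.

*The function.* Let $e=(1,\dots,1)/\sqrt m\in\mathbb R^m$, and let $\Pi$ be the orthogonal projection on $e^\perp$. For $\xi\in\mathbb R^m$, put
$$q(\xi)=\frac L{64}\sum_{j<m}(\xi_j-\xi_{j+1})^2,\qquad\varphi(\xi)=M\big(\langle e,\xi\rangle+\|\Pi\xi\|\big).$$
For $x=(x_1,\dots,x_T)\in(\mathbb R^m)^T$, define
$$Q(x)=\sum_iq(x_i)+\frac\mu2\|x\|^2,\qquad\psi_i(x)=\frac{\langle e,x_i\rangle}\rho+\sqrt{1+\frac{\|\Pi x_i\|^2}{\rho^2}},$$
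$$f=Q+\sigma\ln\sum_i\exp\psi_i,\qquad f_0(x)=Q(x)+\max_i\varphi(x_i).$$
Both $f$ and $f_0$ are convex, and $0\le f-f_0\le\sigma(1+\ln T)\le\delta/8$.

Move from $x$ along a real unit direction, by a complex step of modulus at most $\rho/8$. The linear part of $\psi_i$ changes by at most $1/8$. The square root changes from some $a\ge1$ to $a\sqrt{1+\omega}$ with $|\omega|\le17/(64a)$, hence by at most $17/64$. Since $25/64<2/5$, Example b of Section 2.2 gives
$$\|D^k(f-Q)\|\le k!\,\sigma/(2r)^k,\qquad k\ge1.\tag{17}$$
For $k=p+1$, this is at most $p!\,\delta/r^{p+1}\le L_p$. For $k=2$, it is at most $L/8$. Since $\|\nabla^2Q\|\le L/8+\mu$, the gradient of $f$ is $(L/2)$-Lipschitz.

The function $f$ is strongly convex. It is invariant under permutations of the blocks and under the reflections $\Pi x_i\mapsto-\Pi x_i$. Hence all blocks of its minimizer equal the same vector $te$, and minimizing in $t$ gives $t=-M/(\mu T)$. Thus $\|x^*\|=R$, $f\in\mathcal F_p$, and
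$$f^*\le-\frac{MR}{2\sqrt T}+\frac\delta8<-\epsilon.\tag{18}$$

*The oracle.* Given $y$, let $i$ be the smallest index maximizing $\varphi(y_i)$. Return
$$\ell_y(y+h)=f_0(y)-\tfrac\delta4+\langle\nabla Q(y),h\rangle+M\sqrt m\,h_{i,1},$$
where $h_{i,1}$ is the first coordinate of block $i$.

A subgradient of $\varphi$ at $y_i$ has the form $M(e+w)$, with $w\perp e$ and $\|w\|\le1$. Every $\xi\in\mathbb R^m$ satisfies
$$\|\Pi\xi\|_\infty\le\sum_{j<m}|\xi_j-\xi_{j+1}|\le8\sqrt{m\,q(\xi)/L}.$$
Therefore
$$M\sqrt m\,\xi_1-M\langle e+w,\xi\rangle\le2M\sqrt m\,\|\Pi\xi\|_\infty\le q(\xi)+\frac{64M^2m^2}L\le q(\xi)+\frac\delta4,$$
where we used $m\le\rho\sqrt{L/\delta}$. On the other hand,
$$f_0(y+h)\ge f_0(y)+\langle\nabla Q(y),h\rangle+q(h_i)+M\langle e+w,h_i\rangle.$$
Hence $\ell_y\le f_0\le f$. Since $f(y)-\ell_y(y)\le\delta/2$, inequality (3) with $H=L/2$ gives (1).

*The resisting strategy.* Consider a deterministic method making $N\le Tm/2$ calls in dimension $n=Tm+N+1$. For an $n\times Tm$ matrix $U$ with orthonormal columns, let
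$$f_U(x)=f(U^\top x)+\tfrac\mu2\big(\|x\|^2-\|U^\top x\|^2\big).$$
This function belongs to $\mathcal F_p$ and has minimal value $f^*$. At a point $y$, we return $\ell_{U^\top y}(U^\top x)$ plus the tangent at $y$ of the second term. The same argument shows that this is a $(\delta,L)$-oracle.

We fix the columns of $U$ gradually, in their natural order within each block. Each new column is chosen orthogonal to the columns already fixed and to all the points queried so far, including the current one. Thus, at a query $y$, the coordinates of $U^\top y$ along the columns not yet fixed are zero, and the index $i$ is determined.

We then fix one more column in each incomplete block that already has one. We also fix the first column of block $i$ if it has none. Since the Hessian of $q$ is tridiagonal, these columns determine the answer. At the end, the remaining columns are chosen orthogonal also to the output $\hat x$.

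If $\xi$ has at most $m/2$ nonzero coordinates, then $\langle e,\xi\rangle^2\le\|\xi\|^2/2$. Hence $\varphi(\xi)\ge0=\varphi(0)$. By the choice of the smallest index, block $j+1$ can therefore receive its first column only after block $j$ has more than $m/2$ columns.

Each call adds at most one column to each block. By induction, block $j$ has more than $m/2$ columns only after more than $jm/2$ calls. After $N$ calls, block $T$ thus has at most $m/2$ columns. It follows that $f_U(\hat x)\ge f_0(U^\top\hat x)\ge0$. By (18), $\hat x$ is not an $\epsilon$-solution. □

### 7.2 Optimal rates of accumulation

From now on, the parameters of the class are fixed. For small $\delta$, the radius $r$ is proportional to $\delta^{1/(p+1)}$. Up to logarithmic factors, Theorem 1 reads
$$N_p(\epsilon,\delta)\approx\epsilon^{-1/2}+\delta^{\frac{3p+1}{2p+2}}\,\epsilon^{-2}.\tag{19}$$

**Corollary 2** *Let $\delta=\epsilon^\nu$ with $\nu>1$. As $\epsilon\to0$, the complexity on $\mathcal F_p$ is $\epsilon^{-1/2}$ up to logarithmic factors if and only if $\nu\ge1+\frac2{3p+1}$.*

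Let $0<a\le2$ and $b\ge0$. Call the pair $(a,b)$ *attainable* if there is a constant $C$ such that, for all $k\ge3$ and $\delta>0$, some deterministic method with $k$ calls guarantees on $\mathcal F_p$
$$f(x)-f^*\le(C\ln k)^C\big(k^{-a}+k^b\delta\big).$$

**Corollary 3** *The pair $(a,b)$ is attainable if and only if*
$$b\ge\frac{(p+3)a-2(p+1)}{3p+1}.\tag{20}$$
*In particular, the least accumulation at the rate $1/k^2$ is $k^{4/(3p+1)}\delta$. The best rate without polynomial accumulation is $k^{-2(p+1)/(p+3)}$.*

*Proof* Condition (20) is equivalent to $2a-(a+b)\frac{3p+1}{2p+2}\le1$. For necessity, apply the lower bound in (2) with $\delta=k^{-a-b}$ and $\epsilon=2(C\ln k)^Ck^{-a}$, and let $k\to\infty$.

For sufficiency, we may increase $\delta$ so that $\delta\ge k^{-a-b}$. Put $H=(C\ln k)^C$ and $\epsilon=Hk^b\delta$. If $\epsilon>LR^2/24$, the origin has residual at most $12\epsilon$, which suffices after enlarging $C$.

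Otherwise, $\Lambda=O(\ln k)$ and $N_0=O(k/\sqrt H)$. By (20),
$$N_0X=O\big(\delta^{\frac{3p+1}{2p+2}-2}k^{-2b}H^{-2}\big)=O(k/H^2).$$
For large $C$, Theorem 1 applies, and its upper bound is at most $k$. □

Setting formally $p=1$ in (20) gives the inequality $b\ge a-1$ of [6].

**Corollary 4** *Consider the convex functions with $L$-Lipschitz gradient that satisfy (4) and have a minimizer with $\|x^*\|\le R$. Let $\delta\le\min\{B,Ls^2/4\}$, and let the assumptions of Theorem 1 hold with $p=\max\{2,\lceil\log_2(B/\delta)\rceil\}$. Up to logarithmic factors, the complexity on this class is*
$$\sqrt{\frac{LR^2}\epsilon}\,\Big(1+\Big(\frac\delta\epsilon\Big)^{3/2}\frac Rs\Big).$$
*In particular, $\epsilon^{-1/2}\,\mathrm{polylog}(1/\epsilon)$ calls of an oracle with accuracy $\delta=\epsilon/\mathrm{polylog}(1/\epsilon)$ suffice.*

*Proof* The upper bound follows from Theorem 1 and Example a of Section 2.2. For the lower bound, use the construction of Section 7.1 with $r=s/2$. By (17), it satisfies (4). □

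**Remark 1** Let $f\in\mathcal F_p$ also be $\mu$-strongly convex, and let $\delta\le\mu r^2$, which holds for all small $\delta$. From a point with residual at most $2\epsilon$, we can restart the method with $R^2=24\epsilon/\mu$. Then $N_0=O(\sqrt{L/\mu})$ and $X=O(1)$. Each halving of the residual thus costs $\sqrt{L/\mu}$ calls up to logarithmic factors, down to the level $\delta\,(p\ln(24L/\mu))^{O(1)}$. The limiting accuracy guaranteed for the standard FGM is of order $\delta\sqrt{L/\mu}$ [8].
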